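\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hB}{\widehat B}
\newcommand{\hM}{\widehat M}
\newcommand{\hL}{\widehat L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{\bf\large Debiased Moment Method for Rate-Optimal Mendelian Randomization Using Many Weak and Invalid Instruments under Low-Rank Long-Range Linkage Disequilibrium}
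\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for Mendelian randomization (MR) with many correlated, weak and invalid instruments usually treat linkage disequilibrium (LD) as local and unrelated to the genetic effects. Assortative mating adds a genome-wide, approximately low-rank term that is aligned with those effects, and then even balanced pleiotropy causes bias. We show that the causal effect can still be recovered from genome-wide association study (GWAS) summary statistics and a reference panel with no phenotypes or families, and we determine how large the panel must be. We assume normal summary statistics, balanced pleiotropy, known local LD, and long-range LD of bounded rank and norm. With $d$ variants, GWAS size $n$ and panel size $m$, the minimax mean squared error is of order
\[
\min\left\{1,\ d^{-1}(1+d/n)^{2}(1+d/m)^{J}\right\}.
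\]
Here $J=2k$ if the long-range LD is generated by $k$ unspecified traits, and $J=2k+1$ if it is generated by the GWAS traits together with $k$ hidden ones. A debiased moment estimator attains this rate under a fourth-moment condition on the genotypes. The matching lower bound is proved for a Gaussian panel and also applies to testing for no causal effect. The exponent falls to two when the GWAS traits are nondegenerate proxies for the hidden ones. Under further conditions, we allow the local LD to be estimated and give a closed-form, asymptotically normal estimator for $J=1$.
\end{abstract}

\noindent{\it Keywords:} Assortative mating, Causal inference, Minimax rate, Reference panel, Weak instrumental variables.

\section{Introduction}\label{sec:intro}

Mendelian randomization (MR) estimates the causal effect of an exposure on an outcome by using single nucleotide polymorphisms (SNPs) as instrumental variables (IVs). For a complex trait, most SNPs are weak IVs, many affect the outcome directly, and neighboring SNPs are correlated through linkage disequilibrium (LD). RAPS \citep{zhao2020} and dIVW \citep{ye2021} handle many weak IVs with balanced pleiotropy when the SNPs are independent. The Debiased Estimating Equation Method (DEEM) of \citet{wang2024} also handles correlated SNPs. It combines genome-wide association study (GWAS) summary statistics with a block diagonal LD matrix estimated from a reference panel. This leads to a basic question: how much must be known about LD, and how large must the panel be, for MR with all SNPs to be valid?

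The model of \citet{wang2024} shows where the difficulty lies. The marginal associations $\gamma$ and $\Gamma$ of the SNPs with the exposure and the outcome satisfy $\Gamma-\beta\gamma=R\delta$, where $\beta$ is the causal effect, $\delta$ contains the direct effects and $R$ is the LD matrix. Balanced direct effects average out when $R$ is held fixed. But LD can itself depend on the effects. Assortative mating and selection correlate the causal variants of a trait across the whole genome \citep{fisher1918,crow1968,bulmer1971}. For a polygenic trait with $d$ variants, each such correlation is of order $1/d$. It is omitted by a block diagonal approximation and is far below the entrywise sampling error of a panel. Together, however, these correlations act on exactly the directions that MR uses, and the resulting bias does not vanish.

This phenomenon is well documented. \citet{hartwig2018} showed that assortative mating biases MR, and \citet{border2022} showed that cross-trait assortment is widespread and inflates genetic correlations. \citet{zhang2025}, using individual genotypes and phenotypes, attribute 10--27\% of the SNP heritability of height and several other traits to correlations across chromosomes. The established remedies for MR use families \citep{hartwig2018,brumpton2020}. In unrelated individuals, assortment can be detected from correlations between polygenic scores on different chromosomes \citep{yengo2018,border2022}. We know of no result that identifies the causal effect from summary statistics and an unphenotyped panel in this setting, or that determines the panel size required.

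The closest statistical work concerns explained variance in high-dimensional regression with unknown covariance. \citet{verzelen2018} proved that consistent estimation can fail when the dimension is polynomially larger than the sample size. \citet{kong2018} estimated quadratic forms in powers of the covariance matrix, combined them by polynomial approximation, and related the sample-size exponent to the target accuracy. \citet{hong2026} study quadratic forms of the precision matrix when the dimension exceeds the sample size. These papers treat general covariance matrices. They do not give the rate at a fixed rank, with noisy summary statistics and a separate unlabelled panel.

In this paper, we determine that rate. Throughout, the summary statistics are normal, pleiotropy is balanced, and the long-range LD has bounded rank and norm. The local LD is known except in Section~\ref{sec:local}. There are four contributions.

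First, we show that the causal effect is a Lipschitz function of $J+1$ small matrices, up to the imbalance of the direct effects. The integer $J$ is determined by the number of traits that generate the long-range LD. The result needs no eigenvalue gap and no lower bound on the strength of assortment.

Second, we estimate these matrices and obtain an estimator of $\beta$ with mean squared error at most a constant times $d^{-1}(1+d/n)^2(1+d/m)^J$. Here $n$ is the GWAS size and $m$ is the panel size. The estimator can be consistent when $m$ is much smaller than $d$.

Third, we prove that this rate, capped at one, cannot be improved for any $n$, $m$ and $d$ when the panel is Gaussian. Thus, in the worst case, each hidden trait multiplies the mean squared error by a factor of order $(1+d/m)^2$. For $n\ge d$ and $J\ge1$, uniformly consistent MR as $d\to\infty$ is possible exactly when $m\gg d^{1-1/J}$. A larger GWAS does not lower this threshold.

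Fourth, we give three extensions. GWASs of proxy traits reduce the exponent to two. The local LD can be estimated from a Gaussian panel that is larger than a multiple of the block size, provided no block carries much of the long-range term. For $J=1$, a closed-form estimator gives confidence intervals under nondegeneracy and moment conditions.

Three ideas are borrowed. Our moment estimators are sample-split relatives of those of \citet{kong2018}. Projecting estimated moments onto a model and comparing atomic measures by interpolation follow \citet{wu2020}. Moment-matched low-rank perturbations of a precision matrix, with a prior that absorbs the determinant in the likelihood, follow \citet{verzelen2018}. The sharp exponent comes from a recurrence for matrix moments (Proposition~\ref{prop:stable}) and a total variation approximation of the panel that holds whenever $m/d$ is small (Lemma~\ref{lem:panel}).

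Section~\ref{sec:method} presents the model, the estimator and the minimax rate. Section~\ref{sec:ext} gives the extensions, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{The Debiased Moment Method}\label{sec:method}

\subsection{Set-up}\label{sec:setup}

Let $G\in\R^d$ be a centered genotype vector. The exposure $X$ and outcome $Y$ satisfy
\[
X=G^\T\alpha+f_X(U)+\epsilon_X,\qquad Y=X\beta+G^\T\delta+f_Y(U)+\epsilon_Y,
\]
where $G$ is independent of the unmeasured confounders $U$ and of the errors. Every component of $\delta$ may be nonzero, so every IV may be invalid.

Let $R_0$ be the local LD matrix, that is, the covariance that $G$ would have under random mating. For now $R_0$ is known. We replace $G$ by $R_0^{-1/2}G$ and transform the effects accordingly, so that $R_0=I$. If $R_0$ is singular, we work in its range and $d$ is its rank. The actual LD matrix is
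\[
R=\cov(G)=I+L+E,\qquad \|E\|\le\eta\le1,
\]
where $\|\cdot\|$ is the Euclidean or spectral norm. The symmetric low-rank matrix $L$ is the long-range LD, and $E$ is an approximation error. We take $\eta=0$ unless $\eta$ appears in a statement.

Suppose that GWASs are available for $p\ge2$ traits. Let $A\in\R^{d\times p}$ contain the joint SNP effects on these traits. Its first two columns are $\alpha$ and $\beta\alpha+\delta$. Any further columns belong to auxiliary traits or supplemental samples. The marginal associations are $B=RA$, whose first two columns are $\gamma$ and $\Gamma$. Fix a constant $\kappa\ge3$.

\begin{assumption}\label{ass:data}
(i) The summary statistics are $\hB=B+n^{-1/2}R^{1/2}\Xi\Sigma^{1/2}$, where $\Xi\in\R^{d\times p}$ has independent standard normal entries, and $\Sigma$ is a known symmetric $p\times p$ matrix with eigenvalues in $[\kappa^{-1},\kappa]$.
(ii) The panel $g_1,\dots,g_m$ is independent of $\hB$ and consists of i.i.d.\ vectors with mean zero, covariance $R$, and $\E(u^\T g_1)^4\le\kappa(u^\T Ru)^2$ for all $u$.
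\end{assumption}

Part (i) is the normal model of \citet{wang2024} in standardized form. A diagonal $\Sigma$ gives the two-sample design, and off-diagonal entries describe known sample overlap. If the genotype means are unknown, one can use $(g_{2i}-g_{2i-1})/\sqrt2$ in part (ii).

Assortative mating on a set of traits produces an $L$ whose range is spanned by the SNP effects on those traits; Appendix Section~\ref{app:mating} recalls why. This motivates the following classes. Consider pairs $(A,L)$ with
\begin{equation}\label{eq:bounds}
\|A\|\le\kappa,\qquad \|\alpha\|\ge\kappa^{-1},\qquad \kappa^{-1}I\preceq I+L\preceq\kappa I .
\end{equation}
For $k=0,1,\dots$, let
\begin{align*}
\cM_{2k}&=\{(A,L)\text{ satisfying \eqref{eq:bounds}}:\ \rank(L)\le k\},\\
\cM_{2k+1}&=\{(A,L)\text{ satisfying \eqref{eq:bounds}}:\ L=(A,F)K(A,F)^\T\text{ for some }F\in\R^{d\times k}\\
&\hspace{5.2cm}\text{and symmetric }K\text{ with }\|F\|\le\kappa,\ \|K\|\le\kappa\}.
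\end{align*}
In $\cM_{2k}$, the long-range LD comes from $k$ traits about which nothing is known. In $\cM_{2k+1}$, it comes from any of the GWAS traits, including the exposure and outcome, together with $k$ hidden traits whose effects are $F$. In particular, $\cM_0$ is random mating. The parameter space is
\[
\Theta_J=\{\theta=(\beta,A,L):\ (A,L)\in\cM_J,\ |\alpha^\T\delta|\le\kappa d^{-1/2}\}.
\]
The last constraint is balanced pleiotropy in the form used by \citet{kolesar2015}. For random direct effects with $\E(\delta\delta^\T\mid\alpha)\preceq(C/d)I$, the inner product $\alpha^\T\delta$ is $O_P(d^{-1/2})$. The average strength of an IV is of order $n/d$, which may tend to zero.

If $\delta=0$, then $\Gamma=\beta\gamma$ for every $R$, and long-range LD causes no bias. With invalid IVs it does, and the summary statistics alone cannot remove it.

\begin{proposition}\label{prop:bias}
Under Assumption~\ref{ass:data}, fix $J$, consider a sequence of parameters $\theta\in\Theta_J$, and let $\beta_*=\gamma^\T\Gamma/\|\gamma\|^2$. Let $\tilde\beta$ depend only on $\hB$ and the local LD. Suppose that $\tilde\beta$ is consistent along $(\beta_*,B,0)$, a sequence of random mating models with exactly balanced pleiotropy. Then $\tilde\beta-\beta_*\to0$ in probability under $\theta$.
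\end{proposition}

For example, let $\beta=0$, let $\alpha$ and $\delta$ be orthogonal with equal norms, and let $L=\lambda uu^\T$, where $u$ is the unit vector along $\alpha+\delta$. Then
\[
\beta_*=\frac{(1+\lambda)^2-1}{(1+\lambda)^2+1},
\]
which is $0.18$ at $\lambda=0.2$. When the effects are spread evenly over the genome, all entries of $L$ are $O(1/d)$.

\subsection{The Debiased Moment Equations}\label{sec:moments}

Let $H=A^\T A$. Then
\begin{equation}\label{eq:target}
H_{12}/H_{11}=\beta+\alpha^\T\delta/\|\alpha\|^2 ,
\end{equation}
so it suffices to estimate $H=B^\T R^{-2}B$. A panel with $m<d$ has a singular sample covariance, and we do not attempt to estimate $R^{-1}$. We use instead the $p\times p$ moments
\[
M_j(A,L)=A^\T(I+L)L^j(I+L)A,\qquad j=0,1,\dots,
\]
which equal $B^\T L^jB$ when $\eta=0$. Below, $C$ and $c$ are positive constants that depend only on $J$, $k$, $p$ and $\kappa$.

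\begin{proposition}\label{prop:stable}
For any $(A,L)$ and $(A',L')$ in $\cM_J$,
\[
\|A^\T A-A'^\T A'\|\le C\max_{0\le j\le J}\|M_j(A,L)-M_j(A',L')\|.
\]
\end{proposition}

Thus $M_0,\dots,M_J$ determine $H$ stably, even when the hidden traits are nearly collinear or only weakly assorted. To estimate these moments when $J\ge1$, divide the panel into $J$ disjoint folds of size $\lfloor m/J\rfloor$. Let $\widehat R_l$ be the average of $g_ig_i^\T$ in fold $l$, and let $\hL_l=\widehat R_l-I$. Define
\begin{equation}\label{eq:Mhat}
\hM_0=\hB^\T\hB-\frac dn\Sigma,\qquad \hM_j=\hB^\T\hL_1\hL_2\cdots\hL_j\hB\quad(1\le j\le J).
\end{equation}
The subtraction in $\hM_0$ is the usual weak IV correction. Independent folds remove the bias that powers of a single sample LD matrix would have. For $J=0$ the panel is not used. Write $\omega=1+d/n$.

\begin{proposition}\label{prop:moments}
Under Assumption~\ref{ass:data}, if $(A,L)\in\cM_J$ and $m\ge\max(J,1)$, then for $0\le j\le J$,
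\[
\E\|\hM_j-M_j(A,L)\|^2\le C\omega^2\{d^{-1}(1+d/m)^j+\eta^2\}.
\]
\end{proposition}

The equations $M_j(A,L)=\hM_j$ need not have an exact solution, so we minimize their discrepancy. The \emph{debiased moment estimator} is
\begin{equation}\label{eq:est}
\hat\beta=\frac{[\widetilde A^\T\widetilde A]_{12}}{[\widetilde A^\T\widetilde A]_{11}},\qquad
(\widetilde A,\widetilde L)\in\mathop{\arg\min}_{(A,L)\in\cM_J}\ \max_{0\le j\le J}\|\hM_j-M_j(A,L)\| .
\end{equation}
The set $\cM_J$ is compact, and any measurable minimizer may be used. The moments and $H$ are unchanged by a rotation of $\R^d$, and each pair $(A,L)$ lies in a subspace of dimension at most $p+k$. The minimization can therefore be carried out with $d$ replaced by $\min(d,p+k)$. For fixed $p$ and $J$, computing \eqref{eq:Mhat} takes $O(md)$ operations.

\subsection{The Minimax Rate and the Size of the Reference Panel}\label{sec:rate}

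Define
\[
\eps_J^2=\min\left\{1,\ \frac1d\Big(1+\frac dn\Big)^2\Big(1+\frac dm\Big)^J\right\}.
\]

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:data}, for all $d\ge2$, $n\ge1$, $m\ge\max(J,1)$ and $\theta\in\Theta_J$,
\[
\E(\hat\beta-\beta)^2\le C(\eps_J^2+\eta^2\omega^2).
\]
\end{theorem}

\begin{remark}
Without the constraint on $\alpha^\T\delta$, the proof gives the same bound with the extra term $C(\alpha^\T\delta)^2$. The bound can then be averaged over random direct effects, provided $(A,L)\in\cM_J$ almost surely. These effects need not be independent or identically distributed, and $L$ may be any function of them.
\end{remark}

Our main result is that no procedure improves on this rate.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass:data} holds with a Gaussian panel and $\eta=0$. For all $d\ge2$, $n\ge1$, $m\ge1$ and every test $\varphi$ based on $\hB$ and the panel,
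\[
\sup_{\theta\in\Theta_J:\ \beta=0}\E_\theta\varphi+\sup_{\theta\in\Theta_J:\ \beta\ge c\eps_J}\E_\theta(1-\varphi)\ge\frac12 .
\]
Consequently,
\[
c\,\eps_J^2\le\inf_{\tilde\beta}\sup_{\theta\in\Theta_J}\E_\theta(\tilde\beta-\beta)^2\le C\eps_J^2 .
\]
Both statements remain true if $\Theta_J$ is restricted to $L\succeq0$, the case of positive assortment.
\end{theorem}

For $J\ge1$, a uniformly consistent estimator therefore exists if and only if
\[
d\to\infty,\qquad n\gg\sqrt d,\qquad m\gg d^{1-1/J}(1+d/n)^{2/J}.
\]
The first two conditions are already needed under random mating. The third is the cost of long-range LD, and it shows that weaker IVs require a larger panel. Table~\ref{tab:rates} lists the first cases.

\begin{table}[h]
\centering
\caption{Minimax mean squared error (before capping at one) and the panel size needed for consistency, when $m\le d\le n$ and $d\to\infty$.}\label{tab:rates}
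\begin{tabular}{lccc}
\toprule
Source of long-range LD & $J$ & Error & Panel size\\
\midrule
None & 0 & $1/d$ & no panel needed\\
GWAS traits only & 1 & $1/m$ & $m\to\infty$\\
One unspecified trait & 2 & $d/m^2$ & $m\gg d^{1/2}$\\
GWAS traits and one hidden trait & 3 & $d^2/m^3$ & $m\gg d^{2/3}$\\
Two unspecified traits & 4 & $d^3/m^4$ & $m\gg d^{3/4}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The proof of Theorem~\ref{thm:lower} explains the exponent. In a least favorable model, the panel splits into one polygenic score and the remaining genotype directions. When $m/d$ is small, those remaining directions are indistinguishable from noise. Given them, the score is approximately normal. Its precision matrix is a function $\Phi$ of the $m\times m$ genetic relationship matrix, whose eigenvalues lie within $O(\sqrt{m/d})$ of one. We construct two models whose causal effects differ by order $\tau$ and whose functions $\Phi$ differ by $O(\tau\omega^{-1}|x-1|^{J-1})$. Their divergence is $O\{\tau^2\omega^{-2}m(m/d)^{J-1}\}$, which is small when $\tau$ is a small multiple of $\eps_J$.
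\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Using Auxiliary GWASs as Proxies}\label{sec:proxy}

The large exponents arise when the GWAS traits cannot tell the hidden traits apart. Summary statistics for further traits can prevent this, even if none of them is itself under assortment. For $1\le k\le p$, define
\[
\cM_k^{\rm prox}=\{(A,L)\in\cM_{2k}:\ \|B^\T u\|\ge\kappa^{-1}\|u\|\text{ for all $u$ in the range of $L$}\},
\]
where $B=(I+L)A$. The condition says that every combination of the hidden genetic values is correlated with some GWAS trait. Define $\Theta_k^{\rm prox}$ from $\cM_k^{\rm prox}$ as in Section~\ref{sec:setup}.

\begin{theorem}\label{thm:proxy}
Suppose that Assumption~\ref{ass:data} holds and $d,m\ge2$. The estimator \eqref{eq:est}, computed with $J=2$ and minimized over $\cM_k^{\rm prox}$, has mean squared error at most $C\eps_2^2$ on $\Theta_k^{\rm prox}$. For a Gaussian panel, the minimax mean squared error on $\Theta_k^{\rm prox}$ is at least $c\eps_2^2$.
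\end{theorem}

When $n\ge d$, proxies thus lower the required panel size from $d^{1-1/(2k)}$ to $\sqrt d$, for every fixed number $k$ of hidden traits.

\subsection{Estimating the Local LD}\label{sec:local}

Now suppose that $R_0$ is unknown, nonsingular and block diagonal, with known blocks of sizes $d_1,d_2,\dots$. We observe $\hB_{\rm raw}=R_0^{1/2}\hB$ and the vectors $R_0^{1/2}g_i$. Let $\bd(\cdot)$ keep the diagonal blocks of a matrix and set the other entries to zero.

Divide the panel into $2J+1$ folds of size $m_0=\lfloor m/(2J+1)\rfloor$, and compute the sample second-moment matrix $\widehat R$ of each. From $J+1$ folds, form block diagonal matrices $\widehat W_0,\dots,\widehat W_J$ whose $b$th block is $(m_0-d_b-1)/m_0$ times the inverse of the $b$th diagonal block of $\widehat R$. From the other $J$ folds, form $\widehat N_1,\dots,\widehat N_J$, each equal to $\widehat R-\bd(\widehat R)$. Replace \eqref{eq:Mhat} by
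\begin{equation}\label{eq:Mraw}
\hM_0=\hB_{\rm raw}^\T\widehat W_0\hB_{\rm raw}-\frac dn\Sigma,\qquad
\hM_j=\hB_{\rm raw}^\T\widehat W_0\widehat N_1\widehat W_1\cdots\widehat N_j\widehat W_j\hB_{\rm raw}.
\end{equation}

\begin{theorem}\label{thm:local}
Let $J\ge1$ and $\theta\in\Theta_J$. Suppose that Assumption~\ref{ass:data} holds with a Gaussian panel, that $\max_bd_b\le m_0/2-3$, and that $\|E\|+\|\bd(L)\|\le\eta\le1/2$. Then the estimator \eqref{eq:est} based on \eqref{eq:Mraw} satisfies $\E(\hat\beta-\beta)^2\le C(\eps_J^2+\eta^2\omega^2)$. In particular, the bound is $C\eps_J^2$ if $\eta\le m^{-1/2}$.
\end{theorem}

The constant depends on neither the number of blocks nor the condition number of $R_0$. The quantity $\|\bd(L)\|$ is small when no single block carries much of the heritability of the assorted traits.

\subsection{A Closed Form and Confidence Intervals}\label{sec:clt}

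When $J=1$ and $A$ has full column rank, $A$ and $B$ have the same column space. Writing $A=BQ$ and $S=B^\T RB$, the identity $RA=B$ gives $Q=S^{-1}M_0$ and $H=Q^\T M_0Q$. Let $s_i=\hB^\T g_i$ be the vector of polygenic scores of panel member $i$, and set
\[
\widehat S=\frac1m\sum_{i=1}^ms_is_i^\T-\frac dn\Sigma,\qquad
\widehat Q=\widehat S^{-1}\hM_0,\qquad \widehat H=\widehat Q^\T\hM_0\widehat Q,\qquad
\hat\beta_{\rm cf}=\widehat H_{12}/\widehat H_{11}.
\]
This estimator uses the panel only through the second moments of $p$ polygenic scores. Let $e_1,e_2$ be the first two coordinate vectors of $\R^p$ and $\hat v=e_2-\hat\beta_{\rm cf}e_1$. Let $\hat\sigma^2$ be the sample variance of
\[
\widehat H_{11}^{-1}\{(s_i^\T\widehat Qe_1)(s_i^\T\widehat Q^2\hat v)+(s_i^\T\widehat Q^2e_1)(s_i^\T\widehat Q\hat v)\},\qquad i=1,\dots,m.
\]

\begin{theorem}\label{thm:clt}
Suppose that Assumption~\ref{ass:data} holds along a sequence with $\theta\in\Theta_1$, $A^\T A\succeq\kappa^{-1}I$, $m/d\to0$ and $\omega^2/m\to0$. Suppose that, for a fixed $\kappa'>0$, $\E(u^\T g_1)^8\le\kappa'\|u\|^8$ for all $u$, and $\var(g_1^\T Dg_1)\ge\tr(D^2)/\kappa'$ for all symmetric $D$ of rank at most $p$. Then
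\[
\sqrt m(\hat\beta_{\rm cf}-\beta)/\hat\sigma\to N(0,1)
\]
in distribution, and $\hat\sigma/\sqrt m$ is of exact order $\eps_1$ in probability.
\end{theorem}

Both moment conditions hold for a Gaussian panel.

\section{Discussions}\label{sec:disc}

In the model studied here, the bias that long-range LD causes in MR can be removed without family data. The cost is a factor $(1+d/m)^J$ in mean squared error. Published blockwise LD matrices cannot substitute for the panel, because they omit the correlations across blocks that carry the needed information.

The results have several limits. The genotypes are assumed independent of the confounders, which excludes uncorrected population stratification and effects of parental genotypes through the environment. The model includes all variants that affect the traits, and $\Sigma$ is known. The estimator needs an upper bound on the number of hidden traits, and the constants depend on that bound. The lower bound is a worst-case statement, so sparse effects or additional data may allow better rates. We prove asymptotic normality only for $J=1$, and we report no numerical experiments.

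Two questions remain open: the exact minimax constants, and the cost of adapting to an unknown number of hidden traits.

\clearpage
\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\thelemma}{A\arabic{lemma}}
{\noindent\Large\bf Appendix}

\section{Long-Range LD under Assortative Mating}\label{app:mating}

This classical calculation motivates the classes $\cM_J$; see \citet{crow1968}. It is not used in the proofs.

Suppose that LD blocks are inherited intact and independently, that the sexes are exchangeable, and that the founders have covariance $I$. Suppose that mate choice depends only on traits with effect matrix $F$, and that the regression of $G$ on those traits is linear. In generation $t$, with genotype covariance $I+L_t$, the cross-covariance between mates then has the form $C_t=(I+L_t)FK_tF^\T(I+L_t)$. A child's genotype is the parental average plus segregation noise with covariance $I/2-\bd(C_{t-1})/4$. Hence
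\[
L_{t+1}=\tfrac12L_t+\tfrac12C_t-\tfrac14\bd(C_{t-1}),\qquad L_0=C_{-1}=0.
\]
Without the last term, induction gives $L_t=FKF^\T$ for some symmetric $K$. For bounded $F$, $K_t$ and $t$, the last term contributes an error $E$ with $\|E\|=O(\max_b\|F_b\|^2)$, where $F_b$ contains the rows of $F$ in block $b$.

\section{Notations and Standard Facts}\label{app:facts}

We write $\|\cdot\|_F$ for the Frobenius norm, TV for total variation distance and KL for Kullback--Leibler divergence. We write $a\asymp b$ if $a/b$ is bounded above and away from zero. The following facts are used.

\begin{itemize}
\item[(F1)] Two normal laws with a common mean and covariances $R_1,R_2$, whose eigenvalues lie in a fixed compact subset of $(0,\infty)$, have ${\rm KL}\le C\|R_1^{-1}-R_2^{-1}\|_F^2$. Also ${\rm TV}^2\le{\rm KL}/2$ and ${\rm TV}^2\le\chi^2/4$.
\item[(F2)] For $m\le N$, the singular values of an $m\times N$ standard Gaussian matrix $W$ lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \citep{davidson2001}. Hence $\E\|WW^\T/N-I\|^{2j}\le C_j(m/N)^j$.
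\item[(F3)] If $f$ is a $\ell$-Lipschitz function of a standard Gaussian vector, then $\E e^{t(f-\E f)}\le e^{t^2\ell^2/2}$ \citep[Theorem 5.5]{boucheron2013}.
\item[(F4)] Let $\mathcal S$ be a $b\times b$ Wishart matrix with identity scale and $\nu>b+3$ degrees of freedom, and let $W=(\nu-b-1)\mathcal S^{-1}$. Then $\E W=I$ and $\var(u^\T Wv)\le2\|u\|^2\|v\|^2/(\nu-b-3)$. This follows from the second moments in \citet{vonrosen1988}.
\end{itemize}

\section{Proofs}

\subsection{Proofs of the Results in Section \ref{sec:setup}}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
Let $P$ and $P_0$ be the laws of $\hB$ under $\theta$ and $(\beta_*,B,0)$. They have the same mean. Since $L$ has bounded rank and norm, (F1) gives ${\rm KL}(P,P_0)\le C$. For any event $\mathcal A$, data processing gives $P(\mathcal A)\log\{1/P_0(\mathcal A)\}\le C+\log2$. Thus $P_0(\mathcal A)\to0$ implies $P(\mathcal A)\to0$. Take $\mathcal A=\{|\tilde\beta-\beta_*|>t\}$ for each fixed $t>0$.
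\end{proof}

\subsection{Proofs of the Results in Section \ref{sec:moments}}

\begin{proof}[Proof of Proposition \ref{prop:stable}]
Let $B=(I+L)A$, and let $P_\lambda$ project onto the eigenspace of $L$ with eigenvalue $\lambda$. Let $\nu$ be the matrix-valued measure with mass $B^\T P_\lambda B$ at $\lambda$. Then
\[
M_j=\int\lambda^j\,d\nu,\qquad H=\int(1+\lambda)^{-2}\,d\nu .
\]
Use primes for the second pair, and put $D_j=M_j-M_j'$.

Suppose that $L$ and $L'$ have rank at most $\ell$. The supports of $\nu$ and $\nu'$ together contain at most $2\ell+1$ points, all in $[\kappa^{-1}-1,\kappa-1]$. Interpolate $(1+\lambda)^{-2}$ at these points by a polynomial of degree at most $2\ell$. In Newton's form, its coefficients are divided differences. These are bounded by the derivatives of $(1+\lambda)^{-2}$ on that interval, however close the points are. Its coefficients in the monomial basis are therefore bounded too. Integrating against $\nu-\nu'$ gives
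\begin{equation}\label{eq:interp}
\|H-H'\|\le C\max_{0\le j\le2\ell}\|D_j\|.
\end{equation}
Taking $\ell=k$ proves the result for $J=2k$.

For $J=2k+1$, we have \eqref{eq:interp} with $\ell=p+k$, and we must bound the higher $D_j$. Let $\mathcal T=K(A,F)^\T(A,F)$, which has bounded norm. Partition it into blocks $\mathcal T_{ab}$ of sizes $p$ and $k$. Since $L(A,F)=(A,F)\mathcal T$, the matrices $B_\lambda=P_\lambda B$ and $F_\lambda=P_\lambda(I+L)F$ satisfy
\[
B_\lambda(\lambda I-\mathcal T_{11})=F_\lambda\mathcal T_{21},\qquad
F_\lambda(\lambda I-\mathcal T_{22})=B_\lambda\mathcal T_{12}.
\]
Multiply the second identity on the right by the adjugate of $\lambda I-\mathcal T_{22}$, and use it to eliminate $F_\lambda$ from the first. This gives $B_\lambda\Pi(\lambda)=0$, where
\[
\Pi(\lambda)=\det(\lambda I-\mathcal T_{22})(\lambda I-\mathcal T_{11})-\mathcal T_{12}\adj(\lambda I-\mathcal T_{22})\mathcal T_{21}.
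\]
For $k=0$, take $\Pi(\lambda)=\lambda I-\mathcal T$. The matrix polynomial $\Pi$ has degree $k+1$, leading coefficient $I$ and bounded coefficients.

Because $\nu(\{\lambda\})=B_\lambda^\T B_\lambda$, we have $\Pi^\T d\nu=0$, and likewise $d\nu'\,\Pi'=0$. Hence
\[
\int\lambda^j\,\Pi(\lambda)^\T\,d(\nu-\nu')(\lambda)\,\Pi'(\lambda)=0\qquad(j\ge0).
\]
The leading term of this identity is $D_{j+2k+2}$, so $\|D_{j+2k+2}\|\le C\max_{0\le i\le2k+1}\|D_{j+i}\|$. Iterating a bounded number of times and using \eqref{eq:interp} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
Put $\bar L=L+E$ and $\Delta_l=\hL_l-\bar L$. The matrices $\Delta_l$ are independent with mean zero. For fixed vectors $u$ and $v$, the fourth-moment condition and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:fold}
\E(u^\T\Delta_lv)^2\le Cm^{-1}\|u\|^2\|v\|^2,\qquad \E\|\hL_lv\|^2\le C(1+d/m)\|v\|^2.
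\end{equation}
The second bound follows by summing the first over an orthonormal basis of vectors $u$. For $j\ge1$,
\[
\hL_1\cdots\hL_j-\bar L^j=\sum_{l=1}^j\bar L^{l-1}\Delta_l\hL_{l+1}\cdots\hL_j .
\]
Applying \eqref{eq:fold} conditionally, one fold at a time, gives
\[
\E\{u^\T(\hL_1\cdots\hL_j-\bar L^j)v\}^2\le Cm^{-1}(1+d/m)^{j-1}\|u\|^2\|v\|^2 .
\]
Take $u$ and $v$ to be columns of $\hB$. Since $\E\|\hB\|_F^4\le C\omega^2$, $m^{-1}\le d^{-1}(1+d/m)$ and $\|\bar L^j-L^j\|\le C\eta$, we obtain
\[
\E\|\hM_j-\hB^\T L^j\hB\|^2\le C\omega^2\{d^{-1}(1+d/m)^j+\eta^2\}.
\]

It remains to show that, for $0\le j\le J$,
\begin{equation}\label{eq:gwas}
\E\|\hB^\T L^j\hB-1\{j=0\}(d/n)\Sigma-M_j\|^2\le C\omega^2(d^{-1}+\eta^2).
\end{equation}
Write $\hB=B+\mathcal E$. Since $\|B-(I+L)A\|\le\kappa\eta$, we have $\|B^\T L^jB-M_j\|\le C\eta$. The cross terms $B^\T L^j\mathcal E$ have mean square at most $C/n$. For $j\ge1$, the matrix $L^j$ has bounded rank, so $\E\|\mathcal E^\T L^j\mathcal E\|^2\le C/n^2$. For $j=0$, the matrix $\mathcal E^\T\mathcal E$ has mean $\tr(R)\Sigma/n$ and entries with variance at most $Cd/n^2$. Moreover $|\tr(R)-d|\le C+\eta d$. Both $1/n$ and $d/n^2$ are at most $\omega^2/d$, which gives \eqref{eq:gwas}.
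\end{proof}

\subsection{Proofs of the Results in Section \ref{sec:rate}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The true pair is feasible in \eqref{eq:est}, so
\[
\max_{j\le J}\|M_j(\widetilde A,\widetilde L)-M_j(A,L)\|\le2\max_{j\le J}\|\hM_j-M_j(A,L)\|.
\]
By \eqref{eq:bounds}, the ratio $H_{12}/H_{11}$ is bounded and Lipschitz in $H$ on $\cM_J$. Propositions~\ref{prop:stable} and \ref{prop:moments} give $\E(\hat\beta-H_{12}/H_{11})^2\le C(\eps_J^2+\eta^2\omega^2)$, where boundedness supplies the cap at one. Now use \eqref{eq:target}.
\end{proof}

The lower bound rests on a description of a Gaussian panel whose low-rank directions are uniformly random apart from their first coordinates. Fix an integer $r\ge1$, and put $t_*=1/(16r)$ and $\zeta=m/N$, where $N\ge r$. Let $T$ be a symmetric $r\times r$ matrix and $v\in\R^r$, with
\[
\Omega=T-vv^\T\succeq0,\qquad\|T\|\le t_*.
\]
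For $Z\in\R^{N\times r}$, let $V(Z)\in\R^{(N+1)\times r}$ have first row $v^\T$ and remaining rows $Z\Omega^{1/2}$. We define two laws for an $m\times(N+1)$ matrix $(y,W)$, where $y$ is its first column.

Under $P_{v,T}$, the matrix $Z$ is uniform on $\{Z^\T Z=I\}$. Given $Z$, the rows of $(y,W)$ are i.i.d.\ centered normal with precision matrix $I-V(Z)V(Z)^\T$.

Under $Q_{v,T}$, the matrix $W$ is standard Gaussian. Given $W$, the vector $y$ is centered normal with precision matrix $\Phi(WW^\T/N)$, where
\begin{equation}\label{eq:Phi}
\Phi(x)=1-v^\T\{I-\min(x,4)\Lambda\}^{-1}v,\qquad \Lambda=\Omega\{I+\zeta(I-T)^{-1}\Omega\}^{-1}.
\end{equation}

\begin{lemma}\label{lem:panel}
We have $1/2\le\Phi\le1$ on $[0,\infty)$. As $\zeta\to0$ with $m\ge1$, ${\rm TV}(P_{v,T},Q_{v,T})\to0$ uniformly in $(v,T)$.
\end{lemma}

\begin{proof}
Let $D=\Omega^{1/2}(I-T)^{-1}\Omega^{1/2}$. Then $\Lambda=\Omega^{1/2}(I+\zeta D)^{-1}\Omega^{1/2}$, so $0\preceq\Lambda\preceq t_*I$. Together with $\|v\|^2\le t_*$, this gives the bounds on $\Phi$. Note that $\zeta\to0$ implies $N\to\infty$. All estimates below are uniform in $(v,T)$.

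Consider the function
\begin{align*}
q(Z,y,W)=\exp\Big[&-\frac N2\tr\{Z(I+\zeta D)Z^\T\}+\frac12\|yv^\T+WZ\Omega^{1/2}\|_F^2\\
&-\frac12\|y\|^2-\frac12\|W\|_F^2\Big]
\end{align*}
and the sets $\mathcal Z=\{\|Z\|_F^2\le3r\}$ and $\mathcal W=\{\|W\|^2\le4N\}$. Let $P_1$ and $Q_1$ have densities proportional to $q1_{\mathcal Z}$ and $q1_{\mathcal W}$. Steps 1 and 2 show that both functions are integrable.

\emph{Step 1: the $(y,W)$-marginal of $P_1$ is close to $P_{v,T}$.}
On $\mathcal Z$, we have $\|V(Z)\|^2\le(1+3r)t_*\le1/4$. Thus, under $P_1$ and given $Z$, the rows of $(y,W)$ are i.i.d.\ centered normal with precision $I-V(Z)V(Z)^\T$. Put $\Delta=Z^\T Z-I$, so that $V(Z)^\T V(Z)=T+\Omega^{1/2}\Delta\Omega^{1/2}$. Integrating out $(y,W)$ shows that $Z$ has density proportional to $e^{-N\|Z\|_F^2/2}e^{m\mathcal R/2}1_{\mathcal Z}$, where
\[
\mathcal R=-\log\det(I-T-\Omega^{1/2}\Delta\Omega^{1/2})+\log\det(I-T)-\tr(D\Delta).
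\]
The choice of $D$ cancels the linear term in $\Delta$. Convexity and Taylor's theorem give $0\le\mathcal R\le C\|\Delta\|^2$ on $\mathcal Z$.

If $Z$ has independent $N(0,1/N)$ entries, then $\mathcal Z$ has probability tending to one. Bernstein's inequality gives $\Pr(\|\Delta\|>t)\le Ce^{-cNt^2}$ for $t\le3r$, and $\|\Delta\|\le3r$ on $\mathcal Z$. Integrating this tail yields $\E\{(e^{m\mathcal R/2}-1)1_{\mathcal Z}\}=O(\zeta)$. The law of $Z$ under $P_1$ is therefore within $o(1)$ of this Gaussian law in TV. In particular, $m\|\Delta\|^2\to0$ in $P_1$-probability.

By rotation invariance, $Z_0=Z(Z^\T Z)^{-1/2}$ is uniform on $\{Z^\T Z=I\}$, and $\|Z-Z_0\|_F\le\|\Delta\|_F$. By (F1), replacing $Z$ by $Z_0$ changes the conditional law of $(y,W)$ by at most $C\sqrt m\|\Delta\|$ in TV. The claim follows by bounded convergence.

\emph{Step 2: $P_1$ is close to $Q_1$.}
Under $P_1$, the rows of $W$ have conditional covariance at most $2I$, so $P_1(\mathcal W)\to1$ by (F2). On $\mathcal W$,
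\[
\|yv^\T+WZ\Omega^{1/2}\|_F^2\le2t_*\|y\|^2+8t_*N\|Z\|_F^2 .
\]
Since $8t_*\le1/2$, under $Q_1$ and given $W$ the pair $(\sqrt NZ,y)$ is centered Gaussian with covariance at most $2I$. Hence $N\|Z\|_F^2$ is stochastically dominated by $2\chi^2_{Nr}$, and $Q_1(\mathcal Z)\to1$. Finally $P_1(\cdot\mid\mathcal W)=Q_1(\cdot\mid\mathcal Z)$, so ${\rm TV}(P_1,Q_1)\to0$.

\emph{Step 3: the $(y,W)$-marginal of $Q_1$ is close to $Q_{v,T}$.}
Fix $W\in\mathcal W$. Let $x_1,\dots,x_m$ be the eigenvalues of $WW^\T/N$, and let $y_1,\dots,y_m$ be the coordinates of $y$ in an orthonormal eigenbasis. The first term in the exponent of $q$ defines a Gaussian law for $Z$. Under that law, the rows of $WZ\Omega^{1/2}$ in this basis are independent $N(0,x_l\Lambda)$ vectors. For $\xi\sim N(0,x\Lambda)$ with $x\le4$, completing the square gives
\[
\E\exp(\|\mu+\xi\|^2/2)=\det(I-x\Lambda)^{-1/2}\exp\{\mu^\T(I-x\Lambda)^{-1}\mu/2\}.
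\]
Taking $\mu=y_lv$, the marginal density of $(y,W)$ is proportional to
\[
1_{\mathcal W}\,e^{-\|W\|_F^2/2}\prod_{l=1}^m\det(I-x_l\Lambda)^{-1/2}\exp\{-\Phi(x_l)y_l^2/2\}.
\]
So $y$ given $W$ has the same law as under $Q_{v,T}$. The density of $W$ relative to the standard Gaussian law is proportional to $1_{\mathcal W}e^{f(W)}$, where
\[
f(W)=-\frac12\sum_{l=1}^m\big[\log\det\{I-\min(x_l,4)\Lambda\}+\log\Phi(x_l)\big].
\]
Each summand is a $C$-Lipschitz function of $\sqrt{x_l}$, which is a singular value of $W/\sqrt N$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, so $f$ is $C\sqrt\zeta$-Lipschitz. By (F3) and Jensen's inequality, $e^{f-\E f}\to1$ in $L^2$ under the standard Gaussian law. By (F2), $\mathcal W$ has probability tending to one under that law. The normalized density therefore tends to one in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
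It suffices to find two priors on $\Theta_J\cap\{L\succeq0\}$, one with $\beta=0$ and one with $\beta\ge c\eps_J$, whose data distributions are within $1/2$ in TV. The testing bound then follows. Thresholding an estimator at $c\eps_J/2$ gives the lower bound on its risk. The upper bound is Theorem~\ref{thm:upper}; if $m<J$, then $\eps_J\asymp1$ and the estimator $0$ suffices.

\emph{Step 1: reduction to one summary vector.}
Fix a unit vector $u_0$ and a number $\beta_0\in[0,1/2]$. Let $b\perp u_0$ with $\|b\|\le1$, and let $0\preceq L\preceq I/15$ with $Lu_0=0$. Put $a=R^{-1}b$ and $h=\|a\|^2$, and set
\begin{equation}\label{eq:family}
A=\big(u_0+a,\ \ a-\beta_0(u_0+a),\ \ 0,\dots,0\big),\qquad\beta=\frac h{1+h}-\beta_0 .
\end{equation}
Then \eqref{eq:bounds} holds and $\alpha^\T\delta=0$. Also $B=u_0\pi_0^\T+b\pi_1^\T$ for the known vectors $\pi_0=(1,-\beta_0,0,\dots,0)^\T$ and $\pi_1=(1,1-\beta_0,0,\dots,0)^\T$.

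The components of the data along $u_0$ are independent of the rest and have a fixed law, so we discard them. Multiply $\hB$ on the right by $\Sigma^{-1/2}$, rotate its columns so that $\Sigma^{-1/2}\pi_1$ is the first axis, and rescale. We are left with independent observations
\begin{equation}\label{eq:reduced}
z\sim N(b,R/n'),\qquad g_1,\dots,g_{m'}\sim N(0,R)
\end{equation}
in $u_0^\perp\cong\R^{N+1}$. Here $N=d-2$, $n'=n\pi_1^\T\Sigma^{-1}\pi_1\asymp n$ and $m'=m+p-1\asymp m$.

Let $\zeta_0>0$ be a small constant, chosen in Steps 5 and 6.

\emph{Step 2: the case $J=0$ or $m'>\zeta_0N$.}
Here $\eps_J\asymp\max\{d^{-1/2},\min(1,\sqrt d/n)\}$. Take $L=0$ and $\beta_0=0$, and let the null be $b=0$. The same $A$ with $\beta=d^{-1/2}$ belongs to $\Theta_J$ and gives the same data distribution. This handles the term $d^{-1/2}$.

For the other term, put $\tau=\min(1,\sqrt{d-1}/n')$, and give $b$ independent coordinates $\pm\{\tau/(d-1)\}^{1/2}$ with fair signs. Then $\beta\ge\tau/2$. With $b'$ an independent copy of $b$,
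\[
1+\chi^2=\E e^{n'b^\T b'}=\cosh\{n'\tau/(d-1)\}^{d-1}\le e^{1/2},
\]
so ${\rm TV}\le1/2$.

From now on $J\ge1$ and $\zeta=m'/N\le\zeta_0$. With $\rho=(1+N/n')^{-1}$, we have
\begin{equation}\label{eq:epsJ}
\eps_J^2\asymp\min\{1,(\rho^2m'\zeta^{J-1})^{-1}\}.
\end{equation}

\emph{Step 3: the priors.}
Let $k=\lfloor J/2\rfloor$ and $r=k+1$. Take weights $w_1,\dots,w_r>0$ and nodes $t_1,\dots,t_r\in(0,t_*)$, except that $t_r$ is fixed at zero when $J$ is even. In both cases, the weights and free nodes form a vector $\vartheta\in\R^{J+1}$. When $\sum_iw_i=1$, define a prior by drawing a uniformly random orthonormal frame $u_1,\dots,u_r$ in $u_0^\perp$ and setting
\[
R^{-1}=I-\sum_it_iu_iu_i^\T,\qquad b=\sum_i\sqrt{w_i}\,u_i .
\]
Then $L=\sum_i\lambda_iu_iu_i^\T$ with $\lambda_i=t_i/(1-t_i)\le1/15$, and
\[
h=h(\vartheta)=\sum_iw_i(1+\lambda_i)^{-2}
\]
is nonrandom.

If $J=2k$, then $\rank(L)=k$. If $J=2k+1$, the range of $L$ has dimension $k+1$ and contains $a=A(\beta_0,1,0,\dots,0)^\T$. Let $F$ be an orthonormal basis for the orthogonal complement of $a$ in that range. Then $L=(A,F)K(A,F)^\T$ with $\|K\|\le(1+\beta_0^2)\|L\|/h\le1$. In both cases, \eqref{eq:family} lies in $\Theta_J$.

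Fix $\vartheta_0$ with $w_i=1/r$ and distinct nodes, and take $\beta_0=h(\vartheta_0)/\{1+h(\vartheta_0)\}$. Then $\beta=0$ under $\vartheta_0$.

\emph{Step 4: separating the summary vector from the panel.}
Write $u_i=O\bar u_i$, where the frame $\bar u_i$ is fixed and $O$ is a Haar orthogonal matrix. Use bars for quantities in the fixed frame. Then $z=O\bar z$, with $\bar z=\bar b+n'^{-1/2}\bar R^{1/2}\xi$ and $\xi$ standard Gaussian and independent of $O$. Also $\bar R^{-1}=I-\bar V\bar V^\T$, where $\bar V$ has columns $\sqrt{t_i}\,\bar u_i$.

Split $\xi=\xi_\parallel+\xi_\perp$ along and orthogonal to the frame, and define the unit vectors
\[
\hat z=\bar z/\|\bar z\|,\qquad z_0=\sqrt\rho\,\bar b+\sqrt{1-\rho}\,\xi_\perp/\|\xi_\perp\|.
\]
Since $1-\rho=N\rho/n'$ and $\rho/n'\le1/N$,
\[
\|\hat z-z_0\|\le2\|\sqrt\rho\,\bar z-z_0\|\le2N^{-1/2}\left(\|\bar R^{1/2}\xi_\parallel\|+\big|\|\xi_\perp\|-\sqrt N\big|\right).
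\]
Thus $\E\|\hat z-z_0\|\le CN^{-1/2}$, uniformly in $n'$.

Let $O_1$ be the plane rotation that takes $z_0$ to $\hat z$, so that $\|O_1-I\|=\|\hat z-z_0\|$. Modify the experiment by generating the panel with $O_1\bar V$ in place of $\bar V$, leaving $z$ unchanged. By (F1), applied given $(\xi,O)$, this changes the law of the data by at most $C\sqrt\zeta$ in TV. In the modified experiment,
\[
(O_1\bar V)^\T\hat z=\bar V^\T z_0=v_\vartheta:=\sqrt\rho\,(\sqrt{w_it_i})_{i\le r},\qquad
(O_1\bar V)^\T O_1\bar V=T_\vartheta:=\diag(t_i),
\]
and neither quantity depends on $\xi$.

Now apply to the panel an orthogonal map, chosen as a measurable function of $z/\|z\|$, that takes $z/\|z\|$ to the first coordinate vector. This is an invertible transformation of the data. Given $\xi$, the direction $z/\|z\|=O\hat z$ is uniform. Given also this direction, the composition of the map with $O$ is uniform among orthogonal matrices that take $\hat z$ to the first coordinate vector. The transformed panel therefore has law $P_{v_\vartheta,T_\vartheta}$, with $m'$ rows, and is independent of $z$.

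By Lemma~\ref{lem:panel}, the law of the transformed data in the original experiment is within $o(1)$ in TV of
\begin{equation}\label{eq:product}
\{\text{law of }\|z\|\}\otimes\{\text{uniform direction}\}\otimes Q_{v_\vartheta,T_\vartheta}
\end{equation}
as $\zeta\to0$, uniformly in $\vartheta$ and $\rho$.

For $\vartheta$ near $\vartheta_0$ with $\sum_iw_i=1$, the first factors in \eqref{eq:product} under $\vartheta$ and $\vartheta_0$ differ by at most $C\|\vartheta-\vartheta_0\|$ in TV. To see this, note that both vectors $\bar b$ have norm one, so a plane rotation through an angle $O(\|\vartheta-\vartheta_0\|)$ makes them equal. This rotation preserves $\|\bar z\|$. After it, the two matrices $\bar R^{-1}$ differ by $O(\|\vartheta-\vartheta_0\|)$ in Frobenius norm, and (F1) applies to $\sqrt{n'}\bar z$.

\emph{Step 5: matching derivatives of $\Phi$.}
For $x\in[0,4]$, write the function \eqref{eq:Phi} as $\Phi_\vartheta(x)=1-\rho\psi_\vartheta(x)$. With $\bar v=(\sqrt{w_it_i})_{i\le r}$ and $\Omega=T_\vartheta-\rho\bar v\bar v^\T$, we have $\psi_\vartheta(x)=\bar v^\T(I-x\Lambda)^{-1}\bar v$. The formula for $\Lambda$ in \eqref{eq:Phi} shows that $\psi$ is smooth in $(\vartheta,\rho,\zeta,x)$ near $\{\vartheta_0\}\times[0,1]\times\{0\}\times[0,4]$, whether or not the weights sum to one. Define
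\[
\Psi(\vartheta)=\Big(\sum_iw_i,\ \psi_\vartheta(1),\ \psi_\vartheta^{(1)}(1),\dots,\psi_\vartheta^{(J-2)}(1),\ h(\vartheta)\Big)\in\R^{J+1},
\]
where the derivatives are in $x$, and the entries involving $\psi$ are absent if $J=1$.

We claim that the Jacobian of $\Psi$ at $\vartheta_0$ is nonsingular when $\zeta=0$, for every $\rho\in[0,1]$. In that case $\Lambda=\Omega$, and the Sherman--Morrison formula gives
\[
\psi_\vartheta(x)=\frac{\phi(x)}{1+\rho x\phi(x)},\qquad \phi(x)=\sum_i\frac{w_it_i}{1-xt_i}.
\]
Let $\mu_j=\sum_iw_i\lambda_i^j$, with $\mu_0=\sum_iw_i$. Then $\phi^{(j)}(1)=j!\,\mu_{j+1}$. Hence $\psi_\vartheta^{(j)}(1)$ is a function of $\mu_1,\dots,\mu_{j+1}$ whose derivative in $\mu_{j+1}$ is $j!/(1+\rho\mu_1)^2>0$. By this triangular structure, it suffices to consider the map $\vartheta\mapsto(\mu_0,\dots,\mu_{J-1},h)$.

If its Jacobian were singular, there would be coefficients $a_0,\dots,a_J$, not all zero, such that
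\[
f(\lambda)=\sum_{j=0}^{J-1}a_j\lambda^j+a_J(1+\lambda)^{-2}
\]
vanishes at every $\lambda_i$, and its derivative vanishes at every free $\lambda_i$. This gives $J+1$ zeros in $[0,\infty)$, counted with multiplicity. By Rolle's theorem, $f^{(J)}$ has a zero, which forces $a_J=0$. Then $f$ is a polynomial of degree less than $J$ with $J+1$ zeros, so all $a_j$ vanish. This contradiction proves the claim.

By compactness, for small $\zeta_0$ the inverse Jacobian at $\vartheta_0$ is bounded uniformly over $\rho\in[0,1]$ and $\zeta\in[0,\zeta_0]$. So are the second derivatives of $\Psi$ near $\vartheta_0$. The inverse function theorem therefore gives constants $\tau_0>0$ and $C$, independent of $\rho$ and $\zeta$, with the following property. For every $\tau\in(0,\tau_0]$ there is an admissible $\vartheta_1$ such that
\[
\Psi(\vartheta_1)=\Psi(\vartheta_0)+(0,\dots,0,\tau),\qquad\|\vartheta_1-\vartheta_0\|\le C\tau .
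\]
The weights of $\vartheta_1$ sum to one, so it defines a prior. Since $h\le1$, we have $\beta\ge\tau/4$ under this prior.

The derivatives of $\psi_{\vartheta_1}-\psi_{\vartheta_0}$ of orders $0,\dots,J-2$ vanish at one. Its derivative of order $J-1$ is $O(\tau)$ on $[0,4]$. Taylor's theorem gives
\begin{equation}\label{eq:Phidiff}
|\Phi_{\vartheta_1}(x)-\Phi_{\vartheta_0}(x)|\le C\rho\tau|x-1|^{J-1}
\end{equation}
on $[0,4]$. The bound extends to $x>4$, where both functions are constant.

\emph{Step 6: conclusion.}
The two laws $Q_{v_\vartheta,T_\vartheta}$, for $\vartheta=\vartheta_0$ and $\vartheta_1$, have the same marginal for $W$. By (F1), \eqref{eq:Phidiff} and (F2), their KL divergence is at most
\[
C\rho^2\tau^2m'\,\E\|WW^\T/N-I\|^{2J-2}\le C\tau^2\rho^2m'\zeta^{J-1}.
\]
Take $\zeta_0$ small enough that the error in \eqref{eq:product} is at most $1/8$ under each prior. The two data distributions are then within
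\[
\frac14+C\tau+C\tau(\rho^2m'\zeta^{J-1})^{1/2}
\]
in TV. By \eqref{eq:epsJ}, this is at most $1/2$ when $\tau$ is a sufficiently small constant multiple of $\eps_J$.
\end{proof}

\subsection{Proofs of the Results in Section \ref{sec:ext}}

\begin{proof}[Proof of Theorem \ref{thm:proxy}]
We use the notation in the proof of Proposition~\ref{prop:stable}. Write $L=UDU^\T$, where $U$ is an orthonormal basis of the range of $L$ and $D$ is diagonal. By the proxy condition, $U^\T B$ has a right inverse $(U^\T B)^+$ of norm at most $\kappa$. Put $\mathcal T=(U^\T B)^+DU^\T B$, or $\mathcal T=0$ if $L=0$. Then $\|\mathcal T\|\le C$ and $U^\T B\mathcal T=DU^\T B$. Thus $P_\lambda B(\lambda I-\mathcal T)=0$ for every $\lambda\ne0$. For two pairs in $\cM_k^{\rm prox}$, it follows that
\[
\int\lambda^j(\lambda I-\mathcal T)^\T\,d(\nu-\nu')(\lambda)\,(\lambda I-\mathcal T')=0\qquad(j\ge1).
\]
Hence $\|D_{j+2}\|\le C(\|D_{j+1}\|+\|D_j\|)$ for $j\ge1$. With \eqref{eq:interp}, this gives $\|H-H'\|\le C\max_{j\le2}\|D_j\|$. The proof of Proposition~\ref{prop:moments} uses only \eqref{eq:bounds} and the bounded rank of $L$. The upper bound now follows as in Theorem~\ref{thm:upper}.

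For the lower bound, use the priors in the proof of Theorem~\ref{thm:lower} with $J=2$. Either $L=0$, or $L=\lambda_1u_1u_1^\T$ and $\|B^\T u_1\|=\sqrt{w_1}\|\pi_1\|$. In the second case $w_1$ is close to $1/2$ for small $\tau_0$, so $\|B^\T u_1\|\ge1/3$. Both priors are therefore supported on $\Theta_k^{\rm prox}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
The statistics \eqref{eq:Mraw} are invariant under nonsingular block diagonal transformations of the genotypes, so we may take $R_0=I$. Let $D=\bd(R)$ and $\bar N=R-D$. Then $\|D-I\|\le\eta$ and $\|\bar N-L\|\le2\eta$. We have $\E\widehat N_l=\bar N$ and, by (F4), $\E\widehat W_l=D^{-1}$.

Let $u_b$ and $v_b$ be the blocks of fixed vectors $u$ and $v$. By (F4), block $b$ contributes a term with standard deviation at most $Cm^{-1/2}\|u_b\|\|v_b\|$ to $u^\T\widehat W_lv$. The blocks may be dependent, but Minkowski's inequality and $\sum_b\|u_b\|\|v_b\|\le\|u\|\|v\|$ give
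\[
\var(u^\T\widehat W_lv)\le Cm^{-1}\|u\|^2\|v\|^2 .
\]
Summing the blockwise bound over a basis of each block gives
\[
\E\|\widehat W_lv\|^2\le C\sum_b(1+d_b/m)\|v_b\|^2\le C\|v\|^2 .
\]
The same use of Minkowski's inequality for $\bd(\widehat R)$ shows that \eqref{eq:fold} holds with $\widehat N_l$ and $\widehat N_l-\bar N$ in place of $\hL_l$ and $\Delta_l$.

Let $u$ and $v$ be unit vectors. In $u^\T\widehat W_0\widehat N_1\cdots\widehat N_j\widehat W_jv$, first replace the $\widehat N_l$ by $\bar N$ from left to right. The $l$th difference is $u_l^\T(\widehat N_l-\bar N)v_l$, where the three factors are independent, $\E\|u_l\|^2\le C$ and $\E\|v_l\|^2\le C(1+d/m)^{j-l}$. Next replace each $\widehat W_l$ by $D^{-1}$, at a cost of at most $C/m$ in mean square. For every $0\le j\le J$, the total mean square error is at most $Cm^{-1}(1+d/m)^{J-1}$.

The resulting matrix $D^{-1}(\bar ND^{-1})^j$ is within $C\eta$ of $L^j$. Conditioning on $\hB$ and using \eqref{eq:gwas},
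\[
\max_{j\le J}\E\|\hM_j-M_j\|^2\le C\omega^2\{d^{-1}(1+d/m)^J+\eta^2\}.
\]
The proof of Theorem~\ref{thm:upper} now applies. The last claim follows from $m^{-1}\le d^{-1}(1+d/m)^J$ and the boundedness of the risk.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Constants here may also depend on $\kappa'$. The matrices $M_0=A^\T R^2A$ and $S=A^\T R^3A$ have eigenvalues bounded above and away from zero. Put
\[
\bar\Delta=m^{-1}\sum_i(s_is_i^\T-\hB^\T R\hB).
\]
By \eqref{eq:fold}, $\bar\Delta=O_P(\omega m^{-1/2})=o_P(1)$. By \eqref{eq:gwas} and $m/d\to0$,
\[
\hM_0-M_0=o_P(\omega m^{-1/2}),\qquad\widehat S-S=\bar\Delta+o_P(\omega m^{-1/2}).
\]
With $M_0$ fixed, the differential of $H$ in $S$ is $-Q^\T(dS)Q^2-(Q^2)^\T(dS)Q$. Let $v=e_2-(H_{12}/H_{11})e_1$ and $\Upsilon=(e_1v^\T+ve_1^\T)/2$. A Taylor expansion and \eqref{eq:target} give
\[
\hat\beta_{\rm cf}-\beta=-\tr(D\bar\Delta)+o_P(\omega m^{-1/2}),\qquad
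D=H_{11}^{-1}\{Q^2\Upsilon Q^\T+Q\Upsilon(Q^2)^\T\}.
\]

The matrix $Q=S^{-1}M_0$ is diagonalized by a matrix with bounded condition number, and its eigenvalues $q_1,\dots,q_p$ lie in $[\kappa^{-1},\kappa]$. In that basis, the map $\Upsilon\mapsto H_{11}D$ multiplies entry $(a,b)$ by $q_aq_b(q_a+q_b)$. Hence $\|D\|_F\asymp\|\Upsilon\|_F\asymp1$.

With probability tending to one, all eigenvalues of $\hB^\T\hB=\hM_0+(d/n)\Sigma$ are of order $\omega$, and then $\|\hB D\hB^\T\|_F\asymp\omega$. Given $\hB$ in this event, the variables $s_i^\T Ds_i$ are i.i.d.\ with variance $\sigma^2\asymp\omega^2$ and fourth moment $O(\omega^4)$. Lyapunov's theorem gives $\sqrt m\tr(D\bar\Delta)/\sigma\to N(0,1)$. By Chebyshev's inequality, their sample variance divided by $\sigma^2$ tends to one in probability.

Finally, $\hat\sigma^2$ is the sample variance of $s_i^\T\widehat Ds_i$, where $\widehat D$ is the plug-in version of $D$. Since $\widehat D-D=o_P(1)$ and $m^{-1}\sum_i\|s_i\|^4=O_P(\omega^2)$, we have $\hat\sigma/\sigma\to1$ in probability. Slutsky's theorem and $\eps_1\asymp\omega m^{-1/2}$ complete the proof.
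\end{proof}

\end{document}
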